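# Identification of a Multi-source Pushout Server from Ages of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pushout server discards the packet in service whenever a new one is generated, so its monitors see only a biased part of the traffic. The ages of information (AoIs) of such a server have been computed from its input in many settings. However, whether the input can be recovered from the AoIs does not seem to have been asked. We study this question for stationary packet generation and conditionally independent, source-dependent service times. We first show that every overloaded system with independent Poisson sources has the same joint AoI process, in distribution, as an underloaded one. We then prove two converse results. For two or more independent sources whose service times can be arbitrarily short, the AoI process determines the law of every non-Poisson source. For arbitrarily dependent sources, suppose that the service time distributions have full support and that the intergeneration times following each source are unbounded and atomless. Then at most one other system has the same AoI process, and it exists if and only if the input is a Cox process whose intensities satisfy an explicit linear constraint.

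## I. Introduction

Age of information (AoI) measures how old the status displayed on a monitor is, and a monitor can record it from the timestamps it receives. What the monitor does not receive is often just as important. When several sources share a pushout server, most packets may be lost, and a delivered packet tends to have a short service time and a long silence after it. An operator who watches the AoIs would like to know how the sources generate packets, how long the services really take, and whether the server is overloaded. In this work, we ask whether the law of the joint AoI process contains this information. Under the conditions stated below, it contains all of it except possibly one bit, and we find exactly when that bit is missing.

### A. Related work

The queueing analysis of AoI began with [1], and preemptive servers were studied in [2]–[5]. Jiang and Miyoshi [6] formulated the multi-source pushout server with a general stationary input. For independent Poisson sources with source-dependent service times, they obtained the joint Laplace transform of the AoIs and examined their correlation. Joint moments in Markovian networks were later obtained in [7], and recent work treats more flexible preemption rules [8]. These studies all proceed from the input to the AoIs. One trace of our problem is visible in them: the mean AoI $1/\lambda+1/\mu$ of the preemptive M/M/1/1 server [2], and indeed its AoI distribution, is symmetric in the generation rate $\lambda$ and the service rate $\mu$.

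Identification of a queue from partial observations is a classical subject. It was studied for GI/G/$\infty$ by Kendall and Lewis [9] and for GI/G/$k$ by Ross [10]; see [11] for a bibliography. Those two models have renewal inputs and lose no customers. Here, the unknown is the entire law of a stationary multi-source input, and its losses depend on the unknown service times.

Two known constructions are close to our Section III. The exponential conjugation used there is the one familiar from the tail analysis of the M/G/1 queue [12, Ch. XIII]. The product form (7) has the structure of Shearer's point process, which Hofer-Temmel [13] showed to be determined by its intensity. We know of no earlier result classifying the inputs of a pushout server that produce the same AoIs.

### B. Contribution

We call two systems equivalent if their joint AoI processes have the same law. We first exhibit pairs of equivalent systems, one underloaded and the other overloaded (Proposition 1). For example, a server losing 1% of its packets can be equivalent to one losing 99%.

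Our main results are the converses. Theorem 1 concerns two or more independent sources whose service times can be arbitrarily short. It shows that the law of a source can differ between equivalent systems only if that source is Poisson. Theorem 2 allows any number of sources and any dependence among the generation times and source labels. It assumes service time distributions of full support and unbounded, atomless intergeneration times, and shows that the pairs of Proposition 1 are the only ones.

In both theorems, the conditions are imposed on the true system only, and the competing system ranges over the whole model. We need neither ergodicity nor any moment condition beyond finite intensity.

### C. Organization

Section II sets up the model and shows that the AoIs determine the input up to thinning. Section III constructs the equivalent pairs. Section IV proves the converses, for independent sources in IV-A and for dependent sources in IV-B. Section V gives examples, including some that show the role of the assumptions, and Section VI concludes. Two technical lemmas are proved in the appendices.

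## II. General multi-source pushout server

Let $\mathcal K=\{1,\ldots,K\}$ be the set of sources. Packet $n\in\mathbb Z$ is generated at time $T_n$ by source $c_n$ and requires service time $S_n$. We write $\tau_n=T_{n+1}-T_n$ and $\Phi=\sum_n\delta_{(T_n,c_n)}$, and let $\Phi_k$ be the point process of generation times of source $k$. The following is assumed throughout.

**Assumption 1.**

1) $\Phi$ is stationary, and $\cdots<T_0\le0<T_1<\cdots$ almost surely (a.s.).
2) Each $\Phi_k$ is a.s. nonzero and has finite intensity $\lambda_k$.
3) Given $\Phi$, the service times are independent and $S_n$ has distribution $F_{c_n}$, where $F_1,\ldots,F_K$ are probability distributions on $(0,\infty)$.

A *system* $\Sigma$ consists of the law of $\Phi$ and $(F_k)_{k\in\mathcal K}$. Its total rate is $\lambda=\sum_k\lambda_k$ and its load is $\rho=\sum_k\lambda_k\int x\,F_k(dx)\in(0,\infty]$. We write $\mathbb P^0$ for the Palm probability of $\Phi$ and $\mathbb P_k^0=\mathbb P^0(\cdot\mid c_0=k)$. We refer to [14] for Palm calculus. By stationarity, each source a.s. has infinitely many packets on both half-lines.

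Packet $n$ is delivered if and only if $S_n\le\tau_n$, and the AoI of source $k$ is

$$A_k(t)=t-\sup\{T_n: c_n=k,\ S_n\le\tau_n,\ T_n+S_n\le t\}.\tag{1}$$

Two systems $\Sigma$ and $\Sigma'$ are *equivalent* if $\{(A_1(t),\ldots,A_K(t))\}_{t\in\mathbb R}$ has the same law in both. Primes refer to $\Sigma'$, and a quantity is called *common* if it has the same value in the two systems.

The function $t-A_k(t)$ jumps to $T_n$ at time $T_n+S_n$ for each delivered packet of source $k$. Hence the AoI process and the process of delivered packets

$$\Delta=\sum_n\mathbf 1\{S_n\le\tau_n\}\,\delta_{(T_n,c_n,S_n)}$$

determine each other. The source $k$ part of $\Delta$ has intensity measure $dt\,\nu_k(dx)$, where

$$\nu_k(dx)=\lambda_k\,\mathbb P_k^0(\tau_0\ge x)\,F_k(dx).\tag{2}$$

In particular, each $\nu_k$ is common to equivalent systems.

Let $\mathcal G$ be the set of continuous, compactly supported functions $g:\mathbb R\times\mathcal K\to[0,1]$. For a configuration $\phi$, put $\Pi_g(\phi)=\prod_{(t,k)\in\phi}(1-g(t,k))$. The integrals of $\Pi_g$, $g\in\mathcal G$, determine a finite measure on configurations. For $r=(r_k)\in(0,1]^K$, the *$r$-thinning* keeps each point of source $k$ independently with probability $r_k$. The next lemma is the standard uniqueness property of thinning (see [15]) in the form we need.

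**Lemma 1.**

1) Let $Q$ be a finite signed measure, and let $X_n$ be measurable functions with values in $[0,1]$, only finitely many of which are nonzero at each point. Then $z\mapsto\int\prod_n(1-zX_n)\,dQ$ is analytic in $|z-1|<1$.
2) Two finite signed measures on configurations with the same $r$-thinning are equal.

*Proof:* In the disc, $|1-zX_n|\le(1-X_n)+X_n|1-z|\le1$, which gives 1). For 2), let $Q$ be the difference of the measures and let $g\in\mathcal G$. If $0<z\le\min_kr_k$, then $(t,k)\mapsto zg(t,k)/r_k$ belongs to $\mathcal G$, so $\int\Pi_{zg}\,dQ=0$. By 1), this also holds at $z=1$. Hence $Q=0$. ∎

A packet with a very short service time is almost never pushed out, so such packets sample the input almost without bias. The next assumption makes them available.

**Assumption 2.** $F_k(0,\epsilon]>0$ for all $k\in\mathcal K$ and $\epsilon>0$.

Given two systems, we put $\eta=\frac12\min_k\min(\lambda_k,\lambda_k')$, $r_k=\eta/\lambda_k$ and $r_k'=\eta/\lambda_k'$. Let $\Xi$ be the $r$-thinning of $\Phi$, and $\Xi'$ the $r'$-thinning of $\Phi'$. Superscripts in parentheses indicate deleted packets. Thus $\Phi^{(0,1)}$ is $\Phi$ without packets $0$ and $1$, and $\Xi^{(0,1)}$ is its $r$-thinning.

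**Lemma 2.** Suppose that $\Sigma$ satisfies Assumption 2 and that $\Sigma'$ is equivalent to it. Then the following are common:

1) the law of $\Xi$;
2) for each $k\in\mathcal K$ and $g\in\mathcal G$, the value, at $\nu_k$-almost every $x$, of

$$\mathbb E_k^0\bigl[\Pi_g(\Xi^{(0)})\mid\tau_0\ge x\bigr];\tag{3}$$

3) the law of $\Xi^{(0)}$ under each $\mathbb P_k^0$.

*Proof:* By (2),

$$\lambda_k\,\mathbb P_k^0(\tau_0\ge\epsilon)\,F_k(0,\epsilon]\le\nu_k(0,\epsilon]\le\lambda_k F_k(0,\epsilon].$$

Hence $\nu_k(0,\epsilon]>0$ for all $\epsilon>0$, and $\Sigma'$ also satisfies Assumption 2. Define

$$h_\epsilon(t,k,x)=\frac{\eta\,g(t,k)\,\mathbf 1\{x\le\epsilon\}}{\nu_k(0,\epsilon]},\qquad X_n^\epsilon=\frac{\eta\,g(T_n,c_n)\,F_{c_n}(0,\epsilon\wedge\tau_n]}{\nu_{c_n}(0,\epsilon]}.$$

The function $h_\epsilon$ is common. In both systems, the bounds above give $X_n^\epsilon\le1$ for all $n$ once $\epsilon$ is below a deterministic threshold. They also give $X_n^\epsilon\to r_{c_n}g(T_n,c_n)$ as $\epsilon\downarrow0$.

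For $z>0$ so small that $zh_\epsilon\le1$, conditioning on $\Phi$ yields

$$\mathbb E\prod_{(t,j,x)\in\Delta}\bigl(1-zh_\epsilon(t,j,x)\bigr)=\mathbb E\prod_n(1-zX_n^\epsilon).\tag{4}$$

The left side is common. By Lemma 1, the right side is common also at $z=1$. Letting $\epsilon\downarrow0$ shows that $\mathbb E[\Pi_g(\Xi)]$ is common, which is 1).

Next, fix $k$ and a Borel set $B\subset(0,\infty)$. Campbell's formula gives

$$\mathbb E\sum_{\substack{(t,k,x)\in\Delta\\0<t\le1,\ x\in B}}\ \prod_{\substack{(v,j,y)\in\Delta\\v\ne t}}\bigl(1-zh_\epsilon(v-t,j,y)\bigr)=\lambda_k\,\mathbb E_k^0\Bigl[F_k(B\cap(0,\tau_0])\prod_{n\ne0}(1-zX_n^\epsilon)\Bigr].$$

We again continue the right side to $z=1$ and let $\epsilon\downarrow0$. The limit is the integral of (3) over $B$ with respect to $\nu_k$, which proves 2). Finally, 3) follows by letting $x\downarrow0$ through values at which (3) is common. ∎

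## III. Conjugate systems

We now construct distinct systems that are equivalent. Let $M_k(\theta)=\int e^{\theta x}F_k(dx)$. Recall that $\Phi$ is a Cox process directed by random measures $(\Lambda_1,\ldots,\Lambda_K)$ if, given these measures, the $\Phi_k$ are independent Poisson processes with intensity measures $\Lambda_k$.

We call $\Sigma$ *balanced* if $\Phi$ is a Cox process with jointly stationary directing measures and, for some $\theta\ne0$, all $M_k(\theta)$ are finite and

$$\sum_{k=1}^K\bigl(M_k(\theta)-1\bigr)\Lambda_k(dt)=\theta\,dt\quad\text{a.s.}\tag{5}$$

Its *conjugate* $\Sigma^*$ is the Cox system with

$$\Lambda_k^*=M_k(\theta)\,\Lambda_k,\qquad F_k^*(dx)=\frac{e^{\theta x}F_k(dx)}{M_k(\theta)}.\tag{6}$$

Each $M_k(\theta)-1$ has the sign of $\theta$, so the $\Lambda_k$ have bounded densities. The conjugate satisfies Assumption 1 and differs from $\Sigma$. It is balanced with parameter $-\theta$, and its own conjugate is $\Sigma$.

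**Proposition 1.**

1) A balanced system is equivalent to its conjugate.
2) The parameter $\theta$ of a balanced system is unique. We have $\rho<1<\rho^*$ if $\theta>0$, and $\rho^*<1<\rho$ if $\theta<0$.
3) Every system with independent Poisson sources and $\rho>1$ is balanced.

*Proof:* 1) Condition on the directing measures and write $\Lambda=\sum_k\Lambda_k$. Distinct packets $(t_i,k_i,x_i)$, $i=1,\ldots,m$, are all delivered if and only if the intervals $I_i=[t_i,t_i+x_i)$ are disjoint and contain no other generation time. By the multivariate Mecke equation [16, Ch. 4], the $m$th factorial moment measure of $\Delta$ is

$$\mathbf 1\{I_1,\ldots,I_m\text{ are disjoint}\}\prod_{i=1}^m e^{-\Lambda(I_i)}\,\Lambda_{k_i}(dt_i)\,F_{k_i}(dx_i).\tag{7}$$

Conjugation multiplies $\Lambda_{k_i}(dt_i)F_{k_i}(dx_i)$ by $e^{\theta x_i}$. By (5), it also adds $\theta x_i$ to $\Lambda(I_i)$. Thus (7) is unchanged. These measures are dominated by the factorial moment measures of a Poisson process, so the expansion of the generating functional converges absolutely and they determine the law of $\Delta$.

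2) Taking expectations in (5) gives

$$\sum_{k=1}^K\lambda_k\int\frac{e^{\theta x}-1}{\theta}\,F_k(dx)=1.\tag{8}$$

The left side is strictly increasing in $\theta$ where it is finite, so $\theta$ is unique. For $\theta>0$, we have $x<(e^{\theta x}-1)/\theta<xe^{\theta x}$, and the inequalities are reversed for $\theta<0$. Integration gives the assertion on the loads.

3) For independent Poisson sources, (5) is the same as (8). The left side of (8) is continuous for $\theta<0$. It tends to $0$ as $\theta\to-\infty$ and to $\rho$ as $\theta\uparrow0$, so it equals $1$ somewhere. ∎

Within the Poisson model, the marginal distributions already carry all the information in the AoI process.

**Corollary 1.** Suppose that both $\Sigma$ and $\Sigma'$ have independent Poisson sources. If the distribution of $A_k(0)$ is common for every $k$, then the systems are equal or conjugate, and hence equivalent.

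*Proof:* Here $\nu_k(dx)=\lambda_ke^{-\lambda x}F_k(dx)$. With $\hat\nu_k$ its Laplace transform, [6, Proposition 2] states that $\mathbb E[e^{-sA_k(0)}]=\hat\nu_k(s)/(s+\hat\nu_k(s))$ for $s\ge0$. Thus $\nu_k=\nu_k'$, that is,

$$\lambda_k'F_k'(dx)=\lambda_k\,e^{\theta x}F_k(dx),\qquad k\in\mathcal K,\tag{9}$$

with $\theta=\lambda'-\lambda$. Integration gives $\lambda_k'=\lambda_kM_k(\theta)$. If $\theta=0$, the systems are equal. Otherwise, summing over $k$ gives (5), and (9) gives (6). ∎

## IV. Identification of the input

### A. Independent sources

Lemma 2 leaves one unknown thinning probability for each source. When the sources are independent, the packets of one source probe the silences of another, and this reveals the missing number unless the probed source is Poisson.

**Theorem 1.** Let $K\ge2$. Suppose that $\Sigma$ satisfies Assumption 2 and that $\Phi_1,\ldots,\Phi_K$ are independent. Let $\Sigma'$ be any equivalent system.

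1) The sources of $\Sigma'$ are independent. For each $j$, either $\Phi_j$ and $\Phi_j'$ have the same law, or both are Poisson. Moreover, (9) holds on $\{x:\mathbb P_k^0(\tau_0\ge x)>0\}$ with $\theta=\lambda'-\lambda$.
2) If $\tau_0$ is unbounded under each $\mathbb P_k^0$, then either $\Sigma'=\Sigma$, or all the sources are Poisson, $\Sigma$ is balanced and $\Sigma'=\Sigma^*$.

*Proof:* 1) By Lemma 2, $\Xi'$ has independent components. The law of $\Phi'$ and the product of its marginal laws therefore have the same $r'$-thinning, and they coincide by Lemma 1.

Fix $j$ and a function $g\in\mathcal G$ vanishing off source $j$, which we regard as a function of time. Put

$$G=\mathbb E[\Pi_g(\Xi)],\qquad G^0=\mathbb E_j^0[\Pi_g(\Xi^{(0)})],\qquad G(x)=\mathbb E[\Pi_g(\Xi)\mid\Phi_j(0,x)=0].$$

For any $k\ne j$, independence shows that (3) equals $G(x)$. By Lemma 2, $G$ and $G^0$ are common, and so is $G(x)$ along some sequence $x\downarrow0$.

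Applying Campbell's formula to the first point of $\Phi_j$ in $(0,x)$, we have

$$\begin{aligned}\mathbb E[\Pi_g(\Xi);\,\Phi_j(0,x)>0]&=\lambda_j\int_0^x\mathbb E_j^0\bigl[\Pi_{g(t+\cdot)}(\Xi);\,\Phi_j(-t,0)=0\bigr]dt\\&=\bigl(\lambda_j-\eta g(0)\bigr)G^0x+o(x).\end{aligned}$$

The second equality uses the continuity of $g$ and bounded convergence. The case $g=0$ gives $\mathbb P(\Phi_j(0,x)>0)=\lambda_jx+o(x)$, and hence

$$G(x)=G+\bigl\{\lambda_j(G-G^0)+\eta g(0)G^0\bigr\}x+o(x).\tag{10}$$

Comparing the two systems yields $(\lambda_j-\lambda_j')(G-G^0)=0$.

If $\lambda_j=\lambda_j'$, then $\Phi_j$ and $\Phi_j'$ have the same law by Lemmas 1 and 2. Otherwise, $G=G^0$ for every $g$. By Lemma 1, the reduced Palm law of $\Phi_j$ then equals its stationary law. This characterizes the Poisson process by the Mecke–Slivnyak theorem [16, Ch. 9]. The same applies to $\Phi_j'$.

Finally,

$$\mathbb P_k^0(\tau_0\ge x)=\mathbb P_k^0(\Phi_k(0,x)=0)\prod_{j\ne k}\mathbb P(\Phi_j(0,x)=0).$$

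On passing to $\Sigma'$, the factor belonging to source $j$ is multiplied by $e^{-(\lambda_j'-\lambda_j)x}$ in either case. Thus $\nu_k=\nu_k'$ gives (9) on the stated set.

2) Now (9) holds everywhere, so $\lambda_k'=\lambda_kM_k(\theta)$. If $\theta=0$, then $\Sigma'=\Sigma$. Otherwise, $\lambda_k'\ne\lambda_k$ for all $k$, so all the sources are Poisson, and we conclude as in Corollary 1. ∎

**Remark 1.** The proof is constructive. The limits in Lemma 2 obtain $G$, $G^0$ and the slope $G'(0)$ of $G(x)$ from the law of $\Delta$. If source $j$ is not Poisson, some $g$ has $G\ne G^0$. Then (10) gives its generation rate, lost packets included, as

$$\lambda_j=\frac{G'(0)-\eta g(0)G^0}{G-G^0}.$$

This covers periodic sources with independent uniform phases.

### B. Dependent sources

We now drop independence and allow $K=1$, under a stronger support condition.

**Assumption 3.** For each $k\in\mathcal K$:

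1) $F_k$ gives positive mass to every nonempty open interval in $(0,\infty)$;
2) under $\mathbb P_k^0$, the distribution of $\tau_0$ has no atoms and has unbounded support.

**Theorem 2.** Suppose that $\Sigma$ satisfies Assumption 3. A system $\Sigma'\ne\Sigma$ is equivalent to $\Sigma$ if and only if $\Sigma$ is balanced and $\Sigma'=\Sigma^*$.

For the proof, fix a system $\Sigma'$ equivalent to $\Sigma$, and write

$$\beta_k=\frac{\lambda_k'}{\lambda_k}-1,\qquad u_k(x)=\mathbb P_k^0(\tau_0>x).$$

The first step turns equivalence into an identity within $\Sigma$ alone. It is a signed analogue of the Mecke equation: deleting a packet with weight $\beta$ amounts to integrating its position against a measure that depends only on the preceding packet.

**Lemma 3.** The functions $u_k$ and $u_k'$ are positive and continuous. Define a locally finite, atomless signed measure by $\Theta_k(0,x]=\log(u_k(x)/u_k'(x))$. Then

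$$\lambda_k'F_k'(dx)=\lambda_ke^{\Theta_k(0,x]}F_k(dx),\qquad 1+\beta_k=\int e^{\Theta_k(0,x]}F_k(dx).\tag{11}$$

Furthermore, for $i=1,2$ and bounded measurable $f(x,\phi)$ vanishing for large $x$,

$$\mathbb E_k^0\bigl[\beta_{c_i}\,f(\tau_{i-1},\Phi^{(i)})\bigr]=\mathbb E_k^0\Bigl[\int_0^{\tau_{i-1}}f(x,\Phi)\,\Theta_{c_{i-1}}(dx)\Bigr].\tag{12}$$

*Proof:* See Appendix A. ∎

Several packets can be deleted in different orders, and the results must agree. This forces all the $\Theta_k$ to be the same multiple of Lebesgue measure.

**Lemma 4.** There is $\theta\in\mathbb R$ such that $\Theta_k(dx)=\theta\,dx$ for all $k\in\mathcal K$.

*Proof:* For $s\ge0$, define the shifted measure $\Theta_k^s(B)=\Theta_k(s+B)$ on $(0,\infty)$. We write $\Theta\psi=\int\psi\,d\Theta$.

*Step 1: two orders of deletion.* Let $y>0$, let $\psi$ be continuous with compact support in $(0,y)$, and let $B\subset(0,\infty)$ be a bounded Borel set. For $m\ge0$, put

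$$J_m=\mathbb E_k^0\Bigl[\mathbf 1_B(T_1)\,\beta_{c_1}\,\mathbf 1\{T_{m+2}>T_1+y\}\prod_{i=2}^{m+1}\beta_{c_i}\psi(T_i-T_1)\Bigr].$$

First apply (12) with $i=2$ successively $m$ times, renumbering the remaining packets each time. Every deleted packet has packet $1$ as its predecessor when it is deleted. The product is therefore replaced by

$$\int_{0<x_1<\cdots<x_m<y}\prod_{i=1}^m\psi(x_i)\,\Theta_{c_1}(dx_i)=\frac{(\Theta_{c_1}\psi)^m}{m!},$$

where we used the absence of atoms. The second indicator becomes $\mathbf 1\{\tau_1>y\}$.

Alternatively, apply (12) with $i=1$ successively $m+1$ times. Now every deleted packet has packet $0$ as its predecessor, and we obtain

$$J_m=\int_B\frac{(\Theta_k^s\psi)^m}{m!}\,u_k(s+y)\,\Theta_k(ds).$$

Equating the two expressions gives, for every polynomial $q$,

$$\mathbb E_k^0\bigl[\beta_{c_1}q(\Theta_{c_1}\psi);\,T_1\in B,\ \tau_1>y\bigr]=\int_Bq(\Theta_k^s\psi)\,u_k(s+y)\,\Theta_k(ds).\tag{13}$$

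*Step 2: the form of each measure.* Choose $q(z)=\prod_j(z-\Theta_j\psi)$, so that the left side of (13) vanishes. Since $u_k>0$ and $\Theta_k^s\psi$ is continuous in $s$, we have $q(\Theta_k^s\psi)=0$ for every $s$ in the support $Z_k\subset[0,\infty)$ of $\Theta_k$. This holds for all $y$ and $\psi$. A real vector space is not a finite union of proper subspaces, so

$$\Theta_k^s\in\{\Theta_1,\ldots,\Theta_K\}\quad\text{for every }s\in Z_k.\tag{14}$$

Suppose that $\Theta_k\ne0$ and put $s_k=\min Z_k$. As there are no atoms, $s_k$ is not isolated in $Z_k$. By (14), there are an index $j$ and positive numbers $h_n\to0$ with $\Theta_k^{s_k+h_n}=\Theta_j$. By continuity, $\Theta_k^{s_k}=\Theta_j$ as well. Thus $\Theta_j$ is invariant under the shifts by $h_n$, and

$$\Theta_j(0,x]=\lim_{n\to\infty}\lfloor x/h_n\rfloor\,\Theta_j(0,h_n]$$

is linear in $x$. We conclude that

$$\Theta_k(dx)=\theta_k\mathbf 1\{x>s_k\}\,dx$$

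for some $\theta_k$, where we set $\theta_k=s_k=0$ if $\Theta_k=0$. By (11) and the full support of $F_k$, the numbers $\beta_k$ and $\theta_k$ have the same sign, and one vanishes only if the other does.

*Step 3: equality of the measures.* There is nothing to prove if all the $\theta_k$ vanish. Otherwise, take any $l$ with $\theta_l\ne0$ and put $C=\{j:\Theta_j=\Theta_l\}$.

For $y>\max_js_j$, distinct measures among the $\Theta_j$ differ on $(0,y)$. We can therefore choose $\psi$ to separate them, and then choose $q$ with $q(\Theta_j\psi)=\mathbf 1_C(j)$. By (14), the right side of (13) vanishes unless $\Theta_l(dx)=\theta_k\,dx$. The weights $\beta_j$, $j\in C$, are nonzero and have one sign. Hence

$$\mathbb P_k^0(c_1\in C,\ \tau_1>y)=0\quad\text{unless }s_l=0\text{ and }\theta_k=\theta_l.\tag{15}$$

Since $\mathbb P^0(c_1=l,\tau_1>y)=(\lambda_l/\lambda)u_l(y)>0$, we must have $s_l=0$. This applies to every such $l$, so all the $s_j$ vanish.

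We may now let $y\downarrow0$ in (15), which gives $\mathbb P^0(c_0\notin C,\ c_1\in C)=0$. Almost surely, then, no packet from outside $C$ is immediately followed by one from $C$. But every packet is eventually followed by a packet of source $l$. Since every source generates packets, $C=\mathcal K$. ∎

The last ingredient identifies the point processes satisfying the resulting identity.

**Lemma 5.** Suppose that $\gamma_1,\ldots,\gamma_K>0$ and that, for all measurable $f\ge0$,

$$\mathbb E\sum_n\gamma_{c_n}f(T_n,\Phi^{(n)})=\int_{\mathbb R}\mathbb E[f(t,\Phi)]\,dt.\tag{16}$$

Then $\Phi$ is a Cox process with jointly stationary directing measures satisfying $\sum_k\gamma_k\Lambda_k(dt)=dt$ a.s.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* Sufficiency is Proposition 1. For necessity, Lemma 4 and (11) give (9) and $\beta_k=M_k(\theta)-1<\infty$. If $\theta=0$, the rates and service time distributions agree, and Lemmas 1 and 2 give $\Sigma'=\Sigma$. Hence $\theta\ne0$, and $\gamma_k=\beta_k/\theta>0$.

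Divide (12) with $i=1$ by $\theta$ and extend it to all $f\ge0$ by monotone convergence. Campbell's formula then gives

$$\mathbb E\sum_n\gamma_{c_{n+1}}f(T_{n+1},\Phi^{(n+1)})=\mathbb E\sum_n\int_{T_n}^{T_{n+1}}f(t,\Phi)\,dt,$$

which is (16). By Lemma 5, $\Sigma$ is balanced with parameter $\theta$, and (9) shows that $F_k'=F_k^*$.

Finally, $r_k'M_k(\theta)=r_k$, so the $r'$-thinning of $\Phi^*$ has the law of $\Xi$. By Lemma 2, so does the $r'$-thinning of $\Phi'$. Lemma 1 gives $\Sigma'=\Sigma^*$. ∎

**Corollary 2.** A system satisfying Assumption 3 is determined by the law of its AoI process together with the knowledge of whether $\rho<1$. The law alone suffices if $\rho=1$, or if $K=1$ and the source is not Poisson.

*Proof:* Combine Theorem 2 with Proposition 1-2). When $K=1$, condition (5) makes $\Lambda_1$ a deterministic multiple of Lebesgue measure. ∎

## V. Examples

### A. Equivalent pairs

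Consider independent Poisson sources with a shared gamma service time distribution of shape $\alpha$ and rate $\mu$. Conjugation keeps $\alpha$ and the proportions $\lambda_k/\lambda$. It replaces $(\lambda,\mu)$ by the other positive solution of

$$\lambda^*+\mu^*=\lambda+\mu,\qquad\lambda^*(\mu^*)^\alpha=\lambda\mu^\alpha.$$

Such a solution exists unless $\mu=\alpha\lambda$. This exceptional value is the one at which [6, Proposition 3] finds the most negative correlation of two AoIs.

For $\alpha=1$, conjugation exchanges $\lambda$ and $\mu$, while the loss probability is $\lambda/(\lambda+\mu)$. Thus the systems with $(\lambda,\mu)=(1,99)$ and $(99,1)$ lose 1% and 99% of their packets, and no record of the AoIs, however long, can distinguish them.

Next, take two sources with exponential service rates $(6,8)$. For $\theta=4$, we have $(M_1,M_2)=(3,2)$, and (5) reads $2\Lambda_1(dt)+\Lambda_2(dt)=4\,dt$. Let a stationary irreducible two-state Markov chain switch the generation rates between $(2,0)$ and $(0,4)$. This system is balanced. Its conjugate switches between $(6,0)$ and $(0,8)$ and has service rates $(2,4)$. Neither the sources nor their superposition are Poisson, so the Cox processes in Theorem 2 cannot be replaced by Poisson processes.

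### B. Role of the assumptions

*Short service times.* Suppose that $F_k(0,a]=0$ and $\mathbb P_k^0(\tau_0\le a)>0$. In each intergeneration interval of length at most $a$ that starts with a source $k$ packet, insert another source $k$ packet at the midpoint with probability $p$. Both packets are lost and no other packet is affected. Varying $p$ gives a continuum of equivalent systems. Deterministic service times therefore require a restriction on the competing system, as in Corollary 1.

*Unbounded intergeneration times.* If $\tau_0\le b$ under $\mathbb P_k^0$, then the mass of $F_k$ on $(b,\infty)$ can be rearranged without changing the AoIs.

*Absence of atoms.* Let $K=1$ and consider unit time slots with a uniform phase. Each slot starts with a new packet, independently, with probability $a\in(0,1)$. Let the service time be $N+V$, where $\mathbb P(N=n)=b(1-b)^n$ for $n\ge0$ with $b\in(0,1)$, and $V$ is independent and uniform on $(0,1)$. A given slot starts a successful service with $N=n$ with probability

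$$ab\,\{(1-a)(1-b)\}^n.$$

Such events are independent for disjoint blocks of slots and incompatible for distinct overlapping blocks. Exchanging $a\ne b$ therefore gives a different but equivalent system, although the input is not balanced.

## VI. Conclusion

We have studied how much of a multi-source pushout server is determined by the law of its joint AoI process. For two or more independent sources with arbitrarily short service times, the law of every non-Poisson source is determined. Under Assumption 3, a general stationary input and its service time distributions are determined up to one conjugate system, which exists exactly for balanced Cox inputs. Two questions remain open: whether the full support in Assumption 3 can be weakened, and how accurately the input can be estimated from a finite record.

## Appendix A. Proof of Lemma 3

Fix $k$. By Assumption 3, $\nu_k=\nu_k'$ has full support, so $u_k'>0$. For each $g$, the values of $x$ at which (3) is common are dense. Taking limits from the right shows that, for every $x\ge0$,

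$$\text{the law of }\Xi^{(0)}\text{ under }\mathbb P_k^0(\cdot\mid\tau_0>x)\text{ is common.}\tag{17}$$

We first extract from (17) information about packet $1$. Let $h(x,j,\phi)$ be bounded and measurable, let $L>0$, and put $x_i=iL/m$. Let $\zeta_i$ be the first point, with its source label, of $\Xi^{(0)}$ in $(x_i,x_{i+1}]$. Define

$$Y_m=\sum_{i=0}^{m-1}\frac{\mathbf 1\{\tau_0>x_i\}}{u_k(x_i)}\,h\bigl(\zeta_i,\Xi^{(0)}-\delta_{\zeta_i}\bigr),$$

where a term is zero if $\zeta_i$ does not exist. By (17), $\mathbb E_k^0[Y_m]$ is common.

Only the interval containing $T_1$ can contribute, so $|Y_m|\le\sup|h|/u_k(L)$. For large $m$, that interval contains no other packet, and it contributes exactly when packet $1$ survives the thinning. Bounded convergence shows that

$$\mathbb E_k^0\Bigl[\frac{r_{c_1}\,h(T_1,c_1,\Xi^{(0,1)})}{u_k(T_1-)};\ T_1\le L\Bigr]\text{ is common.}\tag{18}$$

Taking $h$ to be the indicator of a single value of $x$ shows that $\tau_0$ has no atoms in $\Sigma'$ either. Hence $\Theta_k$ is well defined and atomless, and (11) follows from (2).

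Next, let $f$ be a bounded measurable function of a configuration, and put

$$H(x)=\mathbb E_k^0[f(\Xi^{(0)});\,\tau_0>x],\qquad R=H/u_k,\qquad\kappa=-d\log u_k.$$

These functions are continuous and locally of bounded variation, and $R$ is common by (17). Conditioning on whether packet $1$ survives the thinning gives

$$\begin{aligned}dR(x)={}&R(x)\,\kappa(dx)-\frac{\mathbb E_k^0[f(\Xi^{(0,1)});\,T_1\in dx]}{u_k(x)}\\&-\frac{\mathbb E_k^0\bigl[r_{c_1}\{f(\Xi^{(0,1)}+\delta_{(T_1,c_1)})-f(\Xi^{(0,1)})\};\,T_1\in dx\bigr]}{u_k(x)}.\end{aligned}\tag{19}$$

The last term is common by (18). Now apply (18) with $h(x,j,\phi)=f(\phi)/r_j'$, and note that $r_j/r_j'=1+\beta_j$. It shows that the first fraction in (19), computed in $\Sigma'$, equals

$$\frac{\mathbb E_k^0[(1+\beta_{c_1})f(\Xi^{(0,1)});\,T_1\in dx]}{u_k(x)}.$$

Subtracting the two versions of (19) and using $\Theta_k=\kappa'-\kappa$, we obtain, for bounded Borel sets $B$,

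$$\mathbb E_k^0[\beta_{c_1}f(\Xi^{(0,1)});\,T_1\in B]=\int_B\mathbb E_k^0[f(\Xi^{(0)});\,\tau_0>x]\,\Theta_k(dx).$$

For fixed $B$, this is an equality between the $r$-thinnings of two finite signed measures. By Lemma 1, it remains true with $\Xi$ replaced by $\Phi$. Restoring the point $(0,k)$ on both sides and using the monotone class theorem gives (12) for $i=1$.

Averaging over $k$ gives the same identity under $\mathbb P^0$. Deleting packet $1$ leaves packet $-1$ unchanged, so we may apply that identity to a test function that first recenters the configuration at packet $-1$ and requires $c_{-1}=k$. The invariance of $\mathbb P^0$ under this shift gives (12) for $i=2$. ∎

## Appendix B. Proof of Lemma 5

We use the classical route from exchangeability to a Cox representation (see [15]). Put $\gamma=\max_k\gamma_k$, and let $\Gamma$ be the thinning of $\Phi$ with retention probabilities $\gamma_k/\gamma$. Averaging the test function over the thinning in (16) gives

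$$\mathbb E\sum_{(t,j)\in\Gamma}f(t,\Gamma-\delta_{(t,j)})=\frac1\gamma\int_{\mathbb R}\mathbb E[f(t,\Gamma)]\,dt.\tag{20}$$

Fix $W=[-L,L]$, and let $N$ be the number of points of $\Gamma$ in $W\times\mathcal K$. List these points in uniformly random order, and let $Q_m$ be the law of the list restricted to the event $\{N=m\}$.

Apply (20) to functions supported on $t\in W$ and on configurations with $m$ points in $W\times\mathcal K$. We find that forgetting the source label of the last point maps $(m+1)Q_{m+1}$ to $\gamma^{-1}Q_m\otimes dt|_W$.

Comparing total masses shows that $N$ is Poisson with mean $2L/\gamma$. The normalized $Q_m$ are then the consistent laws of an infinite exchangeable sequence in $W\times\mathcal K$, whose time coordinates are independent and uniform. By de Finetti's theorem, this sequence is conditionally i.i.d. given a random probability measure $\pi$. By the law of large numbers, the time marginal of $\pi$ is a.s. uniform.

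Therefore $\Gamma$ restricted to $W$ is a Cox process directed by $(2L/\gamma)\pi$. By Lemma 1, $\Phi$ restricted to $W$ is a Cox process directed by

$$\Lambda_k(dt)=\frac{2L}{\gamma_k}\,\pi(dt\times\{k\}),$$

and $\sum_k\gamma_k\Lambda_k(dt)=dt$ on $W$.

The law of a Cox process determines the law of its directing measure [16, Ch. 13]. These laws are thus consistent as $L$ increases and define directing measures on $\mathbb R$. The same uniqueness property transfers stationarity from $\Phi$ to $(\Lambda_1,\ldots,\Lambda_K)$. ∎
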